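\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
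\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Efficient Adaptation across Multiway Domains\\ from a Nearly Linear Number of Source Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-shot adaptation to the $d^M$ domains formed by $M$ factors with $d$ levels each. We give a non-adaptive design with $\tilde O(dM)\cdot\poly(K,p,1/\eps)$ source domains, and a polynomial-time algorithm that uses one example from each. Given a $p$-dimensional representation, it returns predictors whose average risk over all domains is within $\eps$ of the best prediction layer of tensor rank $K$. The domains may have arbitrary distributions, and the tensor needs no incoherence or conditioning. The dependence on both $d$ and $M$ is optimal up to logarithms, even among adaptive algorithms with unlimited time. The same guarantee from uniformly random source domains would solve learning parity with noise. To our knowledge, this is also the first polynomial-time agnostic tensor completion algorithm with a sample size nearly linear in both the side length and the order.
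\end{abstract}

\section{Introduction}

A sensor may have to work under any combination of site, weather, hardware and signal source, although only a few combinations can be visited for data collection. The same difficulty arises when an image classifier must tolerate every composition of several transformations. With $M$ factors of $d$ levels each there are $d^M$ domains, and \emph{zero-shot domain adaptation} (ZSDA) asks for good predictors on those that were never observed.

Feng, Han and Du \cite{feng} gave a finite-sample theory for this problem. In their model the domains share a $p$-dimensional representation, and each coordinate of the domain-specific linear layer is an order-$M$ tensor of CP rank $K$. For excess risk $\eps$, their bound calls for $\tilde O(p^2KdM^2/\eps^2)$ uniformly random source domains. Two matters were left unresolved. Their estimator minimizes over rank-$K$ tensors, for which no efficient algorithm is known. They also pose as an open question how the source domains should be selected, and suggest a link to factorial experiment design.

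These two matters are connected. For uniformly random observations, efficient noisy tensor completion is conjectured to need about $d^{M/2}$ entries \cite{barak}. Structured designs can avoid this barrier, but the published guarantees for them assume exact observations, a fixed order or well-conditioned factors. The model itself has only $O(KpdM)$ parameters. This leads to the following question.
\begin{center}
\textbf{Can a \emph{polynomial-time} learner adapt to all $d^M$ domains\\ from about $dM$ well-chosen source domains?}
\end{center}

\subsection{Our Contributions}
We show that it can.
\begin{itemize}[leftmargin=*]
\item We construct a randomized design with
\[
T= dM\log^4(dM/\delta)\cdot\poly(K,p,1/\eps)
\]
source domains, all chosen before any data are seen. For a given representation and a convex Lipschitz loss, a polynomial-time algorithm achieves average excess risk $\eps$ with probability $1-\delta$ (Theorem~\ref{thm:main}). The low-rank model need not be correct, the covariates may shift between domains, and the rank-one terms of the competitor may be arbitrarily large and cancel. A special case is agnostic noisy tensor completion from $\tilde O(dM)\poly(K/\eps)$ entries (Corollary~\ref{cor:completion}).

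\item If the representation is unknown and the model is well specified, one multi-task empirical risk minimization (ERM) on $O(\eps^{-4}\log(1/\delta))$ further domains suffices. No task diversity is assumed (Corollary~\ref{cor:rep}).

\item Every learner needs $\Omega(dM)$ source domains, already for $K=p=1$ (Proposition~\ref{prop:lower}). Unless learning parity with noise is easy, no polynomial-time learner has our guarantee on uniformly random source domains (Proposition~\ref{prop:lpn}).
\end{itemize}
Thus, for fixed rank, representation dimension and accuracy, the number of designed source domains needed is $\tilde\Theta(dM)$, with or without a limit on computation. We do not claim optimality in $K$, $p$ or $\eps$. The polynomial in these parameters has large degree, and the predictor we output need not have rank $K$.

\section{Related Work}

Sample complexity bounds for learning a shared representation go back to Baxter \cite{baxter} and were sharpened in \cite{maurer,du,tripuraneni}. These results use some data from the target domain. Yang and Hospedales \cite{yang} instead generate a predictor from a description of the domain, and \cite{feng} analyzes this idea for multiway domains. Li and Zhang \cite{lizhang} give an efficient and minimax optimal method for linear regression with a Tucker structure. They take the order to be fixed, and assume eigenvalue conditions and that a fully observed subtensor has the same ranks as the whole tensor.

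For tensor completion of fixed order, norm minimization achieves a sample size nearly linear in $d$ \cite{ghadermarzy,harris}, but no efficient algorithm is known for these programs; see also \cite{hillar}. Several efficient methods use structured sampling. The adaptive method of Krishnamurthy and Singh \cite{krishnamurthy} has a cost exponential in the order, and Zhang's cross design \cite{zhang} observes a full core. Haselby et al.\ \cite{haselby} obtain a sample size nearly linear in both $d$ and $M$, for exact entries of a tensor that has exactly low rank and nondegenerate factors. The wedge sampling of Luo et al.\ \cite{luo} tolerates noise and is nearly linear in $d$ when the order, rank, incoherence and condition number are fixed. Like wedges, and like the queries of Goldreich and Levin \cite{goldreich} and Kushilevitz and Mansour \cite{kushilevitz}, our observations come in groups that share some coordinates.

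Our tools are closest to work on learning quantum states. A sweep of spectral truncations \cite{oseledets,cramer} gives improper agnostic learners for tensor networks from copies of a state \cite{bakshi,caro}, and proper learners were obtained in \cite{cedillo}. Their cost is a polynomial in the number of sites. Our Lemma~\ref{lem:sweep} adapts this sweep to entry queries. Bakshi et al.\ \cite{bakshi} also maintain covers of product states, and use divide and conquer to learn a product state of fidelity above $5/6$ from linearly many copies. A quantum copy can be measured at every site at once, whereas an entry gives a single number. We must also handle small correlations and rank above one. Our structure theorem is a pinning argument in the tradition of \cite{montanari,raghavendra,brandao}, with a conclusion reminiscent of Renner's almost-product states \cite{renner}. Our decoder uses fidelity as a potential, as in \cite{bakshi,chen}.

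\section{Preliminary and Overview}

\paragraph{Notation.} Let $d,M\ge2$. A domain is an index $t\in[d]^M$. Domains are weighted by a known product distribution $\mu=\mu_1\otimes\cdots\otimes\mu_M$, for instance the uniform one. For $S\subseteq[M]$ let $\gH_S=L^2(\mu_S;\bbC)=\bigotimes_{m\in S}\gH_m$. Norms and inner products of tensors refer to these spaces, and inner products are conjugate-linear in the first argument. An operator on $\gH_S$ acts on larger spaces as the identity on the other factors. We write $P_V$ for the orthogonal projection onto $V$. Logarithms are natural.

For $a\in\gH_U$ and $S\subseteq U$, the \emph{flattening} $a_{(S)}$ is the matrix of $a$ in orthonormal bases of $\gH_S$ and $\gH_{U\setminus S}$. The \emph{marginal} is $\rho_S(a)=a_{(S)}a_{(S)}^*$. The \emph{cut rank} of $a$ is the largest rank of its flattenings, and is at most its CP rank.

\subsection{Problem Setup}

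Domain $t$ has a distribution $\gD_t$ over examples $(x,y)$. A representation is a map $\phi$ from inputs to $\R^p$, and a prediction layer is a map $w:[d]^M\to\R^p$. Their average risk is
\[
L(w,\phi)=\E_{t\sim\mu}\,\E_{(x,y)\sim\gD_t}\,\ell(\ip{w_t}{\phi(x)},y).
\]
Let $\gG_K$ be the set of real tensors on $[d]^M$ with norm at most $1$ and cut rank at most $K$. We compete with
\[
\gW_{K,W}=\{w:\ \text{each of the $p$ coordinates of $w$ lies in } W\cdot\operatorname{conv}(\gG_K)\}.
\]
This class contains the model of \cite{feng}, in which each coordinate has CP rank at most $K$ and $\|w_t\|\le W$. It is larger. For example, every additive model $\sum_m\theta_m(t_m)$ and every function $\cos(\sum_m\theta_m(t_m))$ has cut rank at most $2$.

Most of the work concerns one scalar tensor $f:[d]^M\to[-1,1]$. A \emph{query} at $t$ returns an independent random variable in $[-1,1]$ with mean $f(t)$. Our design is a union of blocks of a kind familiar from factorial experiments.

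\begin{definition}[Split-plot block]
An $(S,n_1,n_2)$-block draws $n_1$ independent settings of the factors outside $S$ from $\mu_{S^c}$. It combines each of them with $n_2$ fresh independent settings drawn from $\mu_S$.
\end{definition}

Running times count real arithmetic operations. We allow exact eigendecompositions in polynomial time, sampling from standard distributions, and evaluation of $\phi$ and $\ell$. Large tensors are stored as \emph{tensor trains}, that is, as products of matrices $A_m(t_m)$ in some order of the factors. Entries, inner products, single-factor marginals and contractions of a train can be computed in time polynomial in its size \cite{oseledets}.

\paragraph{Notion of Interaction Order.} We measure how many factors of a tensor interact, relative to a baseline.

\begin{definition}[Centers]
A center on $B\subseteq[M]$ is a tuple $v=(v_m)_{m\in B}$ of unit vectors $v_m\in\gH_m$. For centers $u,v$ on $B$, let
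\[
N_v=\sum_{m\in B}(I-v_mv_m^*),\qquad \Delta(u,v)=\sum_{m\in B}\bigl(1-|\ip{u_m}{v_m}|^2\bigr).
\]
For $C\subseteq B$, the main-effects space $U_C(v)\subseteq\gH_C$ is spanned by the products that agree with $\bigotimes_{m\in C}v_m$ in all but at most one factor.
\end{definition}

If every $v_m$ is the constant function $1$, the eigenspace of $N_v$ with eigenvalue $j$ consists of the $j$-way interactions of the analysis of variance. So we call $\ip{a}{N_va}$ the mean interaction order of a unit vector $a$ around $v$. Note that $\dim U_C(v)\le 1+(d-1)|C|$.

\section{Theoretical Results}\label{sec:theory}

A spectral sweep over $M$ factors accumulates $M$ errors, and making each of them small costs a power of $M$. We avoid this by never sweeping over more than $\poly(K/\eps)$ groups of factors. We first show that a low-rank competitor can be replaced by a tensor of bounded interaction order around an unknown center. If the center is roughly known, we hash the factors into a few cells and keep only the main effects inside each cell. This leaves a tensor of bounded order with sides of length about $dM$, on which a sweep is cheap. From the output of the sweep we then decode the center again, with an error that does not depend on the number of factors. We can therefore double the number of factors repeatedly with no growth in the error.

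The first assumption below is in force throughout. The second is needed only when the representation must be learned from a class $\Phi$.

\begin{assumption}\label{ass:loss}
Every representation satisfies $\|\phi(x)\|\le1$. The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $\R$, and $\ell(0,y)$ is integrable under each $\gD_t$.
\end{assumption}

\begin{assumption}\label{ass:real}
All domains have the same marginal distribution of $x$. There are $\phi^*\in\Phi$, $\lambda>0$ and a layer $w^*$ such that:
\begin{enumerate}
\item $\|w_t^*\|\le1$ for all $t$, and each coordinate of $w^*$ has cut rank at most $K$;
\item with $z^*=\ip{w_t^*}{\phi^*(x)}$, we have $\E_{\gD_t}[\ell(z,y)-\ell(z^*,y)\mid x]\ge\lambda(z-z^*)^2$ for all $t$, $x$ and $|z|\le1$.
\end{enumerate}
\end{assumption}
The last condition holds, for instance, in well-specified logistic regression. It places no restriction on the covariance of $\phi^*$.

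\subsection{Learning the Common Representation}

As in \cite{feng}, we draw domains $t_1,\dots,t_{T_0}$ independently from $\mu$, take $n$ examples from each, and solve
\begin{equation}\label{eq:erm}
(\hat\phi,\hat w_1,\dots,\hat w_{T_0})\in\argmin_{\phi\in\Phi,\ \|w_i\|\le1}\ \sum_{i=1}^{T_0}\sum_{j=1}^n\ell(\ip{w_i}{\phi(x_{ij})},y_{ij}).
\end{equation}
We keep $\hat\phi$ and discard the vectors $\hat w_i$.

\begin{lemma}\label{lem:rep}
Let Assumption~\ref{ass:real} hold, let $\nu\in(0,1)$, and let $T_0\ge C\nu^{-2}\log(2/\delta)$ for a large absolute constant $C$. The following holds with probability at least $1-\delta$. If the solution of \eqref{eq:erm} has excess risk at most $\lambda\nu$ on average over $t_1,\dots,t_{T_0}$, then some $w\in\gW_{Kp,2}$ satisfies $L(w,\hat\phi)\le L(w^*,\phi^*)+\sqrt{3\nu}$.
\end{lemma}

So there is no need to identify $\phi^*$. A good low-rank layer exists on top of $\hat\phi$, and it remains to compete with that layer.

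\subsection{From Low Rank to Low Interaction Order}

If $f$ correlates with a sum of $K$ products, it need not correlate noticeably with any one of them, because the products may be huge and nearly cancel. The next theorem is the substitute that we use.

\begin{theorem}\label{thm:structure}
Let $\|f\|\le1$, and suppose that $|\ip fg|\ge\eps$ for some $g\in\gG_K$. Put
\[
\gamma=\frac{\eps^2}{2K},\qquad J=\frac{256\log(2K)}{\gamma^2}.
\]
There are a unit vector $a\in\gH_{[M]}$ of cut rank at most $K^2$ and a center $v$ on $[M]$ such that
\[
|\ip af|\ge\gamma\qquad\text{and}\qquad \ip{a}{N_va}\le J.
\]
\end{theorem}

Neither bound involves $d$ or $M$. The proof contracts the factors of $g$ one at a time with random vectors. The entropy across a random cut starts below $\log K$, and each contraction lowers it in proportion to the weight of that factor outside its top eigenvector.

\subsection{Learning the Domain-Specific Layer from a Split-Plot Design}

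We need three lemmas. The first reduces the order when the center is roughly known.

\begin{lemma}[Hashing]\label{lem:hash}
Let $a\in\gH_{[M]}$ be a unit vector and $u,v$ centers on $B$. Partition $B$ at random into cells $C_i$, so that any two factors share a cell with probability at most $1/b$. Then $U=\bigotimes_iU_{C_i}(u)$ satisfies
\[
\E\,\|(I-P_U)a\|^2\le\frac{2\ip a{N_va}+2\Delta(u,v)}{\sqrt b}.
\]
\end{lemma}

The second extracts a small subspace at a cost nearly linear in the side length.

\begin{lemma}[Sweep]\label{lem:sweep}
Let $C_1,\dots,C_s$ partition $B$. Let $U_i\subseteq\gH_{C_i}$ be the span of at most $q$ given product vectors, let $U=\bigotimes_iU_i$, and let $\tau\in(0,1)$ and $R=64/\tau^2$. There is a polynomial-time procedure \textsc{Sweep} that makes $O(sqR^2\log(sqR))$ queries to $f$. It returns, as tensor trains, an orthonormal basis of a space $V\subseteq U$ with $\dim V\le R$. With probability at least $3/4$, every unit vector $a\in\gH_{[M]}$ of cut rank at most $K^2$ satisfies
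\[
|\ip a{(P_U-P_V)f}|\le sK\tau.
\]
The queries form $s$ split-plot blocks, whose law depends only on $\mu$, the partition, $q$ and $\tau$.
\end{lemma}

The third recovers a center and makes no queries. The procedure \textsc{Decode} takes a unit tensor train $\psi\in\gH_B$ and processes its factors in order. At factor $m$ it does the following.
\begin{enumerate}
\item Compute the marginal $\rho_m$ of the current vector, and output a top unit eigenvector $u_m$.
\item Draw $x_m\in\gH_m$ with density $\ip x{\rho_mx}$ relative to the standard complex Gaussian measure.
\item Contract factor $m$ with $x_m^*$ and normalize the result.
\end{enumerate}
The density in step 2 is a mixture over the eigenvectors of $\rho_m$, each component being a Gaussian with one coordinate size-biased. So \textsc{Decode} runs in polynomial time.

\begin{lemma}[Decoding]\label{lem:decode}
Let $v$ be any center on $B$, and suppose that $\ip\psi{(1-\eta)^{N_v}\psi}\ge\beta$ with $\eta\in(0,1/2]$ and $\beta\in(0,1)$. With probability at least $\beta^2/4$, the output $u$ of \textsc{Decode} satisfies
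\[
\Delta(u,v)\le 72\,\eta^{-1}\log(1/\beta).
\]
\end{lemma}

\paragraph{The algorithm.} With $\gamma$ and $J$ as in Theorem~\ref{thm:structure}, set
\[
J_1=\frac{16J}{\gamma^2},\quad \tau=\frac{\gamma}{8bK},\quad R=\frac{64}{\tau^2},\quad \beta=\frac{\gamma^2}{64R},\quad \Delta_0=72J_1\log\frac1\beta,\quad \kappa=\frac{\gamma}{9\sqrt R},
\]
where the integer $b$ is chosen so that
\begin{equation}\label{eq:fixed}
\frac{2J+4\Delta_0}{\sqrt b}\le\frac{\gamma^2}{32}.
\end{equation}
Although $\Delta_0$ depends on $b$, it does so only logarithmically, and this is what lets the recursion close. Since $2K\le1/\gamma$, the left side of \eqref{eq:fixed} is $O(\gamma^{-4}\log^2(b/\gamma)/\sqrt b)$. Hence $b=\lceil C\gamma^{-13}\rceil$ works for a large absolute constant $C$.

Arrange the factors as the leaves of a balanced binary tree, and identify each node with the set $B$ of its leaves. Each node has a list $\gL_B$ of centers on $B$, which initially contains only the all-ones center. Process the internal nodes from the bottom up. At a node $B$ with children $B_1,B_2$, run $k=\lceil4\log(2M/\delta)\rceil$ independent trials of the following steps.
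\begin{enumerate}
\item Send each factor of $B_1$ independently to a uniform cell among $C_1,\dots,C_b$. Do the same for $B_2$ with the cells $C_{b+1},\dots,C_{2b}$.
\item For each cell $C_i$ belonging to $B_j$, let $U_i=\sum_{u\in\gL_{B_j}}U_{C_i}(u)$.
\item Run \textsc{Sweep} on these spaces with parameter $\tau$, obtaining $V$.
\item Run \textsc{Decode} $\lceil8/\beta^2\rceil$ times on each basis vector of $V$, and add the outputs to $\gL_B$.
\end{enumerate}
Finally, take as candidates the tensors $\pm\operatorname{Re}\psi$ and $\pm\operatorname{Im}\psi$, for all basis vectors $\psi$ found at the root. Estimate the inner product of each candidate with $f$ to within $\kappa$. If some estimate is at least $2\kappa$, output that candidate divided by $\kappa$. Otherwise output $0$.

\begin{theorem}\label{thm:oracle}
Let $\eps,\delta\in(0,1/2)$. The algorithm makes $dM\log^4(dM/\delta)\poly(K/\eps)$ non-adaptive queries and runs in polynomial time. Its output $h$ is real and has norm at most $1/\kappa=\poly(K/\eps)$. With probability at least $1-\delta$,
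\[
\ip fh\ \ge\ \sup_{g\in\gG_K}\ip fg-\eps.
\]
\end{theorem}

\subsection{Main Theorem}

One example from domain $t$ gives a noisy value at $t$ of the gradient of the risk. So Theorem~\ref{thm:oracle} can serve as the linear optimization step of the Frank--Wolfe method \cite{jaggi}. Scaling up a weak hypothesis for this purpose is a device from boosting \cite{hazan}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:loss} hold, and let $K,p,W\ge1$ and $\eps,\delta\in(0,1/2)$. There is a random sequence of
\[
T\le dM\,\log^4(dM/\delta)\,(KpW/\eps)^{O(1)}
\]
source domains, whose law depends only on $(\mu,K,p,W,\eps,\delta)$, and an algorithm with running time $\poly(T)$, with the following property. Let $(\gD_t)_{t\in[d]^M}$ be any distributions and $\phi$ any representation. Given $\phi$ and one independent example for each term of the sequence, the algorithm outputs a layer $\hat w$ such that, with probability at least $1-\delta$,
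\[
L(\hat w,\phi)\ \le\ \inf_{w\in\gW_{K,W}}L(w,\phi)+\eps.
\]
The design can be sampled, and $\hat w_t$ can be computed for any $t$, in time $\poly(T)$.
\end{theorem}

Since the design does not depend on $\phi$, the data can be collected before the representation is learned.

\begin{corollary}\label{cor:rep}
Let Assumptions~\ref{ass:loss} and~\ref{ass:real} hold, and let $T_0=\lceil C\eps^{-4}\log(2/\delta)\rceil$ for a large absolute constant $C$. Let $n$ be large enough that \eqref{eq:erm} has average excess risk at most $\lambda\eps^2/12$ on its $T_0$ domains with probability $1-\delta$. With one solution of \eqref{eq:erm}, a further $\tilde O(dM)\poly(K,p,1/\eps)$ source domains and polynomial further time, we obtain
\[
L(\hat w,\hat\phi)\le L(w^*,\phi^*)+\eps
\]
with probability at least $1-3\delta$.
\end{corollary}

The condition on $n$ is ordinary multi-task generalization on the training domains. It is governed by the Gaussian complexity of $\Phi$ \cite{tripuraneni} and does not involve $d$ or $M$.

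\begin{corollary}\label{cor:completion}
Let $f:[d]^M\to[-1,1]$ be arbitrary. From $dM\log^4(dM/\delta)\poly(K/\eps)$ non-adaptive noisy queries, one can compute in polynomial time a description of $\hat f$ such that, with probability at least $1-\delta$,
\[
\|f-\hat f\|^2\le\inf\{\|f-g\|^2:\ g\text{ real of CP rank at most }K\}+\eps.
\]
\end{corollary}

\subsection{Lower Bounds}

In both statements below, $\mu$ is uniform, $K=p=W=1$, $\phi\equiv1$ and $\ell(z,y)=|z-y|$. Both proofs are standard arguments about parities.

\begin{proposition}\label{prop:lower}
Suppose that a learner adaptively chooses fewer than $M\lfloor d/2\rfloor$ domains and is told their distributions exactly. There is an instance on which a rank-one layer has risk $0$ and the learner has expected risk at least $1/2$.
\end{proposition}

\begin{proposition}\label{prop:lpn}
Suppose that, for $d=2$ and $\eps=\delta=1/10$, some $\poly(M)$-time learner has the risk guarantee of Theorem~\ref{thm:main} on independent uniform source domains. It may take any polynomial number of examples from each. Then parities on $M$ bits with noise rate $1/10$ can be distinguished from random labels in polynomial time.
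\end{proposition}

\section{Conclusion}

A non-adaptive split-plot design allows a polynomial-time learner to compete with every rank-$K$ prediction layer using $\tilde O(dM)\poly(K,p,1/\eps)$ source domains. No design can improve the dependence on $d$ and $M$ by more than logarithmic factors. In this sense the result answers the design question of \cite{feng}, and it removes the intractable completion step from their method. The constants are too large for practical use, and we report no experiments. It remains open whether the dependence on $K$ and $\eps$ can be made optimal at the same time, and what is possible when many domains are inaccessible.

\newpage
\appendix

\section{Proofs in Section~\ref{sec:theory}}

\subsection{The Representation}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $\Gamma=\E_t\,w_t^*w_t^{*\top}$, and let $\hat\Gamma$ be the corresponding average over $t_1,\dots,t_{T_0}$. We have $\E\|\hat\Gamma-\Gamma\|_F\le T_0^{-1/2}$. By McDiarmid's inequality, $\|\hat\Gamma-\Gamma\|_F\le\nu$ with probability at least $1-\delta$. Assume this event.

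For $z\in\R^p$, consider the ridge regression problem
\[
Q(z)=\min_{c\in\R^p}\ \E_x\bigl(\ip c{\hat\phi(x)}-\ip z{\phi^*(x)}\bigr)^2+\nu\|c\|^2 .
\]
Its minimizer is a linear function $c=Az$, and $Q(z)=z^\top Sz$ for some $S\succeq0$. Taking $c=0$ shows that $S\preceq\E\,\phi^*\phi^{*\top}$, so $\|S\|_F\le\tr S\le1$. Taking $c=\hat w_i$ and using Assumption~\ref{ass:real} gives
\[
\tr(S\hat\Gamma)=\frac1{T_0}\sum_iQ(w_{t_i}^*)\le2\nu .
\]
Hence $\E_tQ(w_t^*)=\tr(S\Gamma)\le3\nu$.

Put $w_t=Aw_t^*$. Then $\E_t\|w_t\|^2\le3$, and each coordinate of $w$ is a linear combination of $p$ tensors of cut rank at most $K$. So $w\in\gW_{Kp,2}$. The predictions of $(w,\hat\phi)$ and $(w^*,\phi^*)$ differ by at most $3\nu$ in mean square, and the loss is $1$-Lipschitz.
\end{proof}

\subsection{The Structure Theorem}

For a positive semidefinite $\rho$ of trace one, let $\Ent(\rho)=-\tr\rho\log\rho$. This function is concave and lies between $0$ and $\log\operatorname{rank}\rho$. Complementary marginals of a unit vector have the same entropy.

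A \emph{measurement} of one factor is a finite family of linear maps $G_x$ on that factor with $\sum_xG_x^*G_x=I$. It replaces a unit vector $\psi$ by $G_x\psi/\|G_x\psi\|$ with probability $\|G_x\psi\|^2$. This preserves the expectation of every marginal on the other factors. By concavity it cannot increase the expected entropy of such a marginal. A measurement is \emph{complete} if every $G_x$ maps into $\bbC$, so that the factor is removed.

\begin{lemma}\label{lem:entropy}
Let $\psi$ be a unit vector in a tensor product of three finite-dimensional spaces, with marginals $\rho_0,\rho_1,\rho_2$. Let $\iota=1-\lambda_{\max}(\rho_0)$. There is a complete measurement of factor $0$, depending only on $\rho_0$, whose result $\psi'$ satisfies
\[
\E\,\Ent(\rho_1(\psi'))\le\frac{\Ent(\rho_1)+\Ent(\rho_2)}2-\frac{\iota}{128}.
\]
\end{lemma}

\begin{proof}
We compose three measurements. None of them increases $\Ent(\rho_1)+\Ent(\rho_2)$ in expectation, and we show that the second lowers it by at least $\iota/64$. The third is any fixed complete measurement, after which the two entropies are equal. This will prove the lemma.

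\emph{Reduction to dimension two.} Split an eigenbasis $(\varphi_i)$ of $\rho_0$ into two sets $I_0,I_1$ whose eigenvalue sums satisfy $\pi_0\pi_1\ge2\iota/9$. If $\lambda_{\max}\ge1/3$, the top eigenvector alone serves as $I_0$. Otherwise a greedy choice gives $\pi_0\in[1/3,2/3]$. For uniform signs $\theta_i$, let
\[
G_\theta=e_0\Bigl(\sum_{i\in I_0}\theta_i\varphi_i\Bigr)^*+e_1\Bigl(\sum_{i\in I_1}\theta_i\varphi_i\Bigr)^*,
\]
where $e_0,e_1$ is the standard basis of $\bbC^2$. Then $\E\,G_\theta^*G_\theta=I$, so these maps form a measurement after scaling. Also $G_\theta\rho_0G_\theta^*=\operatorname{diag}(\pi_0,\pi_1)$.

Fix an outcome. The vector now has the form $e_0\otimes X_0+e_1\otimes X_1$, with matrices $X_i$ satisfying $\tr X_iX_j^*=\pi_i\delta_{ij}$. Its marginal on factor $1$ is $\rho=\sum_iX_iX_i^*$. Restrict factors $1$ and $2$ to the supports of their marginals, and use eigenbases with eigenvalues $\alpha_k>0$ and $\alpha'_l>0$. The numbers $\omega_{kl}=\sum_i|X_i(k,l)|^2$ then form a probability distribution with marginals $\alpha$ and $\alpha'$.

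\emph{A bound on relative entropy.} For $\xi\succ0$, define the Hilbert norm
\[
\|Y\|_\xi^2=\int_0^\infty\tr\bigl[Y^*(\xi+s)^{-1}Y(\xi+s)^{-1}\bigr]\,ds .
\]
The right side is decreasing in $\xi$ and homogeneous of degree $-1$ in $\xi$. In the inner product for $\xi=\rho$, we have $\ip\rho Y_\rho=\tr Y$.

Let $\sigma\succ0$ have trace one and satisfy $\sigma\preceq3\rho$. Put $Y=\sigma-\rho$ and $D(\sigma\|\rho)=\tr\sigma(\log\sigma-\log\rho)$. The function $r\mapsto D(\rho+rY\|\rho)$ and its derivative vanish at $0$. On $[0,1]$ its second derivative is $\|Y\|_{\rho+rY}^2\ge\|Y\|_\rho^2/3$. Therefore, as in \cite{gao},
\begin{equation}\label{eq:relent}
D(\sigma\|\rho)\ge\tfrac16\|\sigma-\rho\|_\rho^2 .
\end{equation}

\emph{The second measurement.} Let $\Sigma_0=I$, and let $\Sigma_1,\Sigma_2,\Sigma_3$ be the Pauli matrices. Measure $\bbC^2$ with the square roots of the six matrices $\frac16(I\pm\frac12\Sigma_c)$, $c=1,2,3$. Put
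\[
Z_c=\sum_{i,j}(\Sigma_c)_{ji}X_iX_j^*,\qquad r_c=\tr Z_c .
\]
Then $-\rho\preceq Z_c\preceq\rho$. The outcome $(c,\pm)$ has probability $p_{c\pm}=\frac16(1\pm\frac12r_c)\in[\frac1{12},\frac14]$. It leaves on factor $1$ the marginal
\[
\rho_{c\pm}=\frac{\rho\pm Z_c/2}{6p_{c\pm}}=\rho\pm\frac{Z_c-r_c\rho}{12p_{c\pm}},\qquad \rho/3\preceq\rho_{c\pm}\preceq3\rho .
\]
The expected entropy drop on factor $1$ equals $\sum p_{c\pm}D(\rho_{c\pm}\|\rho)$. By \eqref{eq:relent}, it is at least
\[
\frac1{108}\sum_{c=1}^3\|Z_c-r_c\rho\|_\rho^2=\frac1{108}\sum_{c=0}^3\bigl(\|Z_c\|_\rho^2-r_c^2\bigr)=\frac{Q-1+2\pi_0\pi_1}{54},
\]
where $Q=\sum_{i,j}\|X_iX_j^*\|_\rho^2$. The last equality holds because the matrices $\Sigma_c/\sqrt2$ form an orthonormal basis and $\sum_cr_c^2=2-4\pi_0\pi_1$. The same bound holds on factor $2$, with $Q'$ defined from the transposed matrices.

\emph{The inequality $Q+Q'\ge2$.} By cyclicity of the trace,
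\[
Q=\int_0^\infty\tr\Bigl[\Bigl(\sum_iX_i^*(\rho+s)^{-1}X_i\Bigr)^2\Bigr]ds\ \ge\ \sum_l\int_0^\infty\Bigl(\sum_k\frac{\omega_{kl}}{\alpha_k+s}\Bigr)^2ds,
\]
where we kept only the diagonal entries of a Hermitian matrix. Apply $x^2\ge2xy-y^2$ with $y=\alpha'_l/(\alpha'_l+s)$. We have $\int_0^\infty y^2\,ds=\alpha'_l$ and, by the arithmetic--geometric mean inequality,
\[
\int_0^\infty\frac{ds}{(\alpha_k+s)(\alpha'_l+s)}\ge\frac2{\alpha_k+\alpha'_l}.
\]
It follows that
\[
Q\ge4\sum_{k,l}\omega_{kl}\frac{\alpha'_l}{\alpha_k+\alpha'_l}-1,\qquad\text{and likewise}\qquad Q'\ge4\sum_{k,l}\omega_{kl}\frac{\alpha_k}{\alpha_k+\alpha'_l}-1 .
\]
Adding these gives $Q+Q'\ge2$. So the two entropy drops sum to at least $4\pi_0\pi_1/54\ge4\iota/243\ge\iota/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Rescale $g$ to have norm $1$. For a unit vector $\psi\in\gH_U$, let $\gE(\psi)=\E_S\Ent(\rho_S(\psi))$, where $S$ is a uniform subset of $U$. Let $\iota_m(\psi)=1-\lambda_{\max}(\rho_m(\psi))$. Note that $0\le\gE(g)\le\log K$.

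Fix $m\in U$, and let $(S,S')$ be a uniform ordered bipartition of $U\setminus\{m\}$. Since $\Ent(\rho_{S\cup\{m\}})=\Ent(\rho_{S'})$,
\[
\gE(\psi)=\tfrac12\,\E\bigl[\Ent(\rho_S)+\Ent(\rho_{S'})\bigr].
\]
The measurement of factor $m$ given by Lemma~\ref{lem:entropy} does not depend on $(S,S')$. It therefore lowers $\gE$ by at least $\iota_m(\psi)/128$ in expectation.

Starting from $g$, measure the factors in this way in a uniformly random order. Let $\psi^j$ be the vector after $j$ steps, and let $I_j$ be the sum of $\iota_m(\psi^j)$ over the remaining factors. Given the past, the next factor is uniform among these. With $M'=\lfloor M/2\rfloor$, we obtain
\[
\sum_{j=0}^{M'}\frac{\E I_j}{M-j}\le128\log K .
\]
So there is a fixed $j\le M'$ with $\E I_j\le256\log K$.

Let $A$ consist of the first $M'$ factors in the order, and let $B$ consist of the others. After $j$ steps, let $v_m$ be a top eigenvector of $\rho_m(\psi^j)$ for each $m\in B$. Then remove the rest of $A$ by arbitrary complete measurements. This leaves a random unit vector $a_B\in\gH_B$ and a random center $v_B$. For each fixed order, $\E\,a_Ba_B^*=\rho_B(g)$. On average over the order, $\E\ip{a_B}{N_{v_B}a_B}\le\E I_j$.

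Since $|B|\ge j$, an independent run in the reversed order gives a pair $(a_A,v_A)$ with the corresponding properties. Put $a=a_A\otimes a_B$ and $v=(v_A,v_B)$. There is then a fixed order for which
\[
\E\,aa^*=\rho_A(g)\otimes\rho_B(g),\qquad \E\ip a{N_va}\le512\log K .
\]
Both $a_A$ and $a_B$ are contractions of $g$, so each has cut rank at most $K$. Hence $a$ has cut rank at most $K^2$.

Let $g=\sum_{i\le K}s_i\,\xi_i\otimes\zeta_i$ be the singular value decomposition across $(A,B)$, and let $f_i=|\ip f{\xi_i\otimes\zeta_i}|$. Then $\sum_if_i^2\le1$, and H\"older's inequality gives
\[
\eps\le\sum_is_if_i\le\Bigl(\sum_is_i^4f_i^2\Bigr)^{1/4}\Bigl(\sum_if_i^2\Bigr)^{1/4}K^{1/2}.
\]
Hence $\E|\ip af|^2\ge\sum_is_i^4f_i^2\ge\eps^4/K^2=4\gamma^2$. As $|\ip af|\le1$, the event $|\ip af|\ge\gamma$ has probability at least $3\gamma^2$. By Markov's inequality, the event $\ip a{N_va}>J$ has probability at most $2\gamma^2$. Some outcome therefore satisfies both conclusions.
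\end{proof}

\subsection{Hashing, Sweeping and Decoding}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
We have $\|u_mu_m^*-v_mv_m^*\|_{\mathrm{op}}^2=1-|\ip{u_m}{v_m}|^2$. The triangle inequality for each factor gives
\[
\ip a{N_ua}=\sum_m\|(I-u_mu_m^*)a\|^2\le2\ip a{N_va}+2\Delta(u,v).
\]
Decompose $a$ orthogonally as $\sum_{S\subseteq B}a^S$, where
\[
a^S=\prod_{m\in S}(I-u_mu_m^*)\prod_{m\in B\setminus S}u_mu_m^*\ a .
\]
Then $\ip a{N_ua}=\sum_S|S|\,\|a^S\|^2$. The projection $P_U$ annihilates $a^S$ if two elements of $S$ share a cell, and fixes it otherwise. The former event has probability at most $\min(1,|S|^2/b)\le|S|/\sqrt b$. Summing over $S$ proves the lemma.
\end{proof}

We use the following form of the matrix Chernoff bound \cite{tropp}. Take $n_1$ independent positive semidefinite $r\times r$ matrices, each with mean $I$ and norm at most $\Lambda$. Their average dominates $I/2$ except with probability at most $r\exp(-n_1/(8\Lambda))$.

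\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $S_i=C_1\cup\dots\cup C_i$ and $V_0=\bbC$. At step $i$, put $E_i=V_{i-1}\otimes U_i\subseteq\gH_{S_i}$, a space of dimension at most $qR$. We will find $V_i\subseteq E_i$ with $\dim V_i\le R$ such that, except with probability $1/(4s)$,
\begin{equation}\label{eq:step}
\|(P_{E_i}-P_{V_i})f_{(S_i)}\|_{\mathrm{op}}\le\tau .
\end{equation}
This suffices. Indeed, with $V=V_s$ and $P_{>i}=\bigotimes_{j>i}P_{U_j}$, we have the telescoping sum
\[
P_U-P_V=\sum_{i=1}^s(P_{E_i}-P_{V_i})\otimes P_{>i}.
\]
The flattening of $P_{>i}a$ at $S_i$ has rank at most $K^2$ and Frobenius norm at most $1$, so its nuclear norm is at most $K$. By \eqref{eq:step}, each term contributes at most $K\tau$ to $|\ip a{(P_U-P_V)f}|$.

We now describe step $i$, writing $S=S_i$ and $E=E_i$. Put $\theta=\tau^2/16=4/R$. Query a fresh $(S,n_1,n_2)$-block with
\[
n_1=\lceil40\,\theta^{-1}\log(4sqR)\rceil,\qquad n_2=\lceil2qR\rceil\ge1/\theta .
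\]
Let $e(t_S)$ be the vector of values at $t_S$ of an orthonormal basis of $E$. For a setting $t'$ of the factors outside $S$, let
\[
z(t')=\E_{t_S}\bigl[\overline{e(t_S)}f(t_S,t')\bigr].
\]
Bessel's inequality gives $\|z\|\le1$, and $\Gamma=\E\,zz^*$ is the matrix of $P_E\rho_S(f)P_E$.

For each of the $n_1$ settings $t'$, let $\hat z$ be the average of $\overline{e(t_S)}\,Y$ over its $n_2$ queries, where $Y$ is the response. Given $t'$, we have $\E|c^*(\hat z-z)|^2\le1/n_2$ for each unit vector $c$. Thus $\E\|\hat z-z\|^2\le1/2$, and $\|\hat z\|\le2$ with conditional probability at least $1/2$. Let $\tilde z=\hat z$ on this event and $\tilde z=0$ otherwise. The inequality $|c^*\hat z|^2\ge\frac12|c^*z|^2-|c^*(\hat z-z)|^2$ now yields
\[
\tilde\Gamma:=\E\,\tilde z\tilde z^*\succeq\tfrac14\Gamma-\theta I .
\]

Let $\hat\Gamma$ be the average of the $n_1$ matrices $\tilde z\tilde z^*$, and let $V_i$ be spanned by its eigenvectors with eigenvalue above $\theta$. Since $\tr\hat\Gamma\le4$, we always have $\dim V_i\le R$. The matrices
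\[
(\tilde\Gamma+\theta I)^{-1/2}(\tilde z\tilde z^*+\theta I)(\tilde\Gamma+\theta I)^{-1/2}
\]
are independent, with mean $I$ and norm at most $5/\theta$. So $\tilde\Gamma+\theta I\preceq2(\hat\Gamma+\theta I)$ except with probability $1/(4s)$. In that case $\Gamma\preceq8(\hat\Gamma+\theta I)$. Every unit vector $c$ orthogonal to $V_i$ then has $c^*\Gamma c\le16\theta=\tau^2$, which is \eqref{eq:step}.

It remains to check the running time. An orthonormal basis of $U_i$ is computed from the Gram matrix of its spanning products. Each basis vector of $V_i$ is a linear combination of the at most $qR$ tensor products of a basis vector of $V_{i-1}$ with one of these products. Ordering the factors cell by cell therefore gives tensor trains whose matrices have size at most $qR$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Number the factors $1,\dots,r$ in the order of processing. Let $\psi^m$ be the current unit vector on factors $m,\dots,r$. Put $O_m=I-\eta(I-v_mv_m^*)\succ0$, so that $(1-\eta)^{N_v}=\bigotimes_mO_m$. Define
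\[
F_m=\ip{\psi^m}{O_m\cdots O_r\psi^m},\qquad F'_m=\ip{\psi^m}{O_{m+1}\cdots O_r\psi^m}.
\]
Then $F_1\ge\beta$ and $F_{r+1}=1$. Let $\sigma_m$ be the marginal on factor $m$ of the unit vector $(O_{m+1}\cdots O_r)^{1/2}\psi^m/\sqrt{F'_m}$, and let $e_m=1-\ip{v_m}{\sigma_mv_m}$.

Consider the densities $p_m(x)=\ip x{\rho_mx}$ and $q_m(x)=\ip x{\sigma_mx}$ relative to the Gaussian measure. Their ratio is bounded above and below, because the $O_j$ are positive definite. From the definitions,
\[
F_m=F'_m(1-\eta e_m),\qquad F_{m+1}=F'_m\,\frac{q_m(x_m)}{p_m(x_m)}.
\]
Let $\mathbb P$ be the law of the procedure. Let $\mathbb Q$ be its law when each $x_m$ is drawn from $q_m$ in place of $p_m$. Write $k_m=\KL(q_m\|p_m)$. Summing $\log(F_{m+1}/F_m)$ over $m$ and taking expectations gives
\begin{equation}\label{eq:budget}
\E_{\mathbb Q}\sum_m(\eta e_m+k_m)\le\log(1/\beta).
\end{equation}
In particular, the chain rule gives $\KL(\mathbb Q\|\mathbb P)\le\log(1/\beta)$.

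Next we bound $k_m$ from below by a fourth-moment argument, as in \cite{ambainis}. The matrix $X=\sigma_m-\rho_m$ is Hermitian with trace zero. For a standard complex Gaussian $x$, the variable $Z=\ip x{Xx}$ has the law of $\sum_i\lambda_i(\chi_i-1)$, where the $\lambda_i$ are the eigenvalues of $X$ and the $\chi_i$ are independent standard exponentials. Thus $\E Z^2=\|X\|_F^2$ and $\E Z^4\le9\|X\|_F^4$. H\"older's inequality gives $\E|Z|\ge\|X\|_F/3$. Since $\E|Z|=\|q_m-p_m\|_1$, Pinsker's inequality yields
\[
\|\sigma_m-\rho_m\|_F^2\le18k_m .
\]

We also have $\|\sigma_m-v_mv_m^*\|_F^2\le2e_m$. Among rank-one projections, $u_mu_m^*$ is closest to $\rho_m$ in Frobenius norm. Therefore
\[
1-|\ip{u_m}{v_m}|^2=\tfrac12\|u_mu_m^*-v_mv_m^*\|_F^2\le2\|\rho_m-v_mv_m^*\|_F^2\le72k_m+8e_m\le\frac{36}\eta(\eta e_m+k_m).
\]
By \eqref{eq:budget} and Markov's inequality, the event $\mathcal A=\{\Delta(u,v)\le72\eta^{-1}\log(1/\beta)\}$ has $\mathbb Q(\mathcal A)\ge1/2$. Data processing gives
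\[
\KL(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}-\log2,
\]
and so $\mathbb P(\mathcal A)\ge\beta^2/4$.
\end{proof}

\subsection{The Recursion}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Correctness.} Suppose first that some $g\in\gG_K$ has $\ip fg\ge\eps$, and fix $(a,v)$ from Theorem~\ref{thm:structure}. Write $v_B$ for the restriction of $v$ to $B$. Since $N_{v_B}\preceq N_v$, we have $\ip a{N_{v_B}a}\le J$ for every $B$.

Call a node $B$ \emph{good} if $\gL_B$ contains a center $u$ with $\Delta(u,v_B)\le\Delta_0$. Every leaf is good, because $\Delta_0\ge1$. Call a trial at $B$ \emph{successful} if it adds such a center to $\gL_B$ and its space $V$ satisfies
\begin{equation}\label{eq:captured}
|\ip a{P_Vf}|\ge\gamma/2 .
\end{equation}
We claim that, given the lists of two good children, each trial succeeds with probability at least $1/4$.

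Concatenating a close center from each child gives a center $u$ on $B$ with $\Delta(u,v_B)\le2\Delta_0$. The space $U=\bigotimes_iU_i$ contains $\bigotimes_iU_{C_i}(u)$, and the partition is independent of $u$. By Lemma~\ref{lem:hash} and \eqref{eq:fixed}, $\E\|(I-P_U)a\|^2\le\gamma^2/32$. So $\|(I-P_U)a\|\le\gamma/4$ with probability at least $1/2$.

Given this, Lemma~\ref{lem:sweep} gives $|\ip a{(P_U-P_V)f}|\le2bK\tau=\gamma/4$ with probability at least $3/4$. Together with $|\ip af|\ge\gamma$ and $\|f\|\le1$, these two bounds imply \eqref{eq:captured}. In particular, $\|P_Va\|\ge\gamma/2$.

Let $\Pi$ be the projection in $\gH_B$ onto the eigenspaces of $N_{v_B}$ with eigenvalue at most $J_1$. We have $\|(I-\Pi)a\|^2\le J/J_1=\gamma^2/16$, so $\|P_V\Pi a\|\ge\gamma/4$. Summing over the basis vectors $\psi$ of $V$,
\[
\sum_\psi\|\Pi\psi\|^2\ge\|P_V\Pi\|_{\mathrm{op}}^2\ge\gamma^2/16 .
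\]
With $\eta=1/J_1$ we have $(1-\eta)^{N_{v_B}}\succeq\Pi/4$. Hence some basis vector satisfies
\[
\ip\psi{(1-\eta)^{N_{v_B}}\psi}\ge\frac{\gamma^2}{64R}=\beta .
\]
By Lemma~\ref{lem:decode}, each run of \textsc{Decode} on this vector returns a center within $\Delta_0$ of $v_B$ with probability at least $\beta^2/4$. So some run does with probability at least $1-e^{-2}\ge2/3$. The claim follows, since $\frac12\cdot\frac34\cdot\frac23=\frac14$.

There are $M-1$ internal nodes, and $(3/4)^k\le\delta/(2M)$. So with probability at least $1-\delta/2$, every internal node has a successful trial. At the root, \eqref{eq:captured} gives $\|P_Vf\|\ge\gamma/2$, so some basis vector has $|\ip\psi f|\ge\gamma/(2\sqrt R)$. As $f$ is real, some candidate then has inner product at least $\gamma/(2\sqrt{2R})\ge3\kappa$ with $f$.

There are at most $4kR$ candidates, each of norm at most $1$. For $t\sim\mu$, the value of a candidate at $t$ times the response at $t$ is an unbiased estimate of its inner product with $f$, with variance at most $1$. By the median-of-means estimator, $O(\kappa^{-2}\log(kR/\delta))$ fresh queries make all estimates accurate to $\kappa$ with probability at least $1-\delta/2$.

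On this last event, every nonzero output satisfies $\ip fh\ge1\ge\sup_{g\in\gG_K}\ip fg$. If the root also has a successful trial, the output is nonzero. This proves the guarantee when some $g$ has $\ip fg\ge\eps$. If there is no such $g$, both a nonzero output and the output $0$ satisfy it.

\emph{Cost.} Every list has at most $\Lambda=1+kR\lceil8/\beta^2\rceil=k\poly(K/\eps)$ entries. At a node $B$, each $U_i$ is therefore spanned by at most $q=\Lambda d|B|$ product vectors. We always run \textsc{Sweep} with this value of $q$. The partitions and all blocks can then be drawn before any response is seen.

The $k$ trials at $B$ use $d|B|\,k^2\log(dMk)\poly(K/\eps)$ queries. The sizes of the internal nodes sum to at most $M\lceil\log_2M\rceil$, which gives the stated bound. Only centers are passed from a node to its parent, so the sizes of the tensor trains do not compound along the tree. The running time is therefore polynomial.
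\end{proof}

\subsection{The Main Theorem and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma=\eps/8$, and smooth the loss by setting $\ell_\sigma(z,y)=\frac1{2\sigma}\int_{-\sigma}^\sigma\ell(z+r,y)\,dr$. This loss is convex and within $\sigma$ of $\ell$. Its derivative
\[
\ell'_\sigma(z,y)=\frac{\ell(z+\sigma,y)-\ell(z-\sigma,y)}{2\sigma}
\]
is bounded by $1$ and is $1/\sigma$-Lipschitz. So the corresponding risk $L_\sigma$ is convex, $1$-Lipschitz and $1/\sigma$-smooth on $L^2(\mu;\R^p)$. The $j$th coordinate of $-\nabla L_\sigma(w)$ is
\[
f_j(t)=-\E_{\gD_t}\bigl[\ell'_\sigma(\ip{w_t}{\phi(x)},y)\,\phi_j(x)\bigr].
\]
Thus one unused example from $\gD_t$ answers a query to $f_j$ at $t$.

Start from $w=0$. In each round, apply Theorem~\ref{thm:oracle} to each $f_j$ with accuracy $\eps/(4pW)$, using a fresh part of the design. Call the outputs $h_j$, and let $s=W(h_1,\dots,h_p)$. Then $\|s\|\le\Omega:=W\sqrt p/\kappa$, where $\kappa$ is the parameter for this accuracy. If all calls succeed, then by linearity every $w^\circ\in\gW_{K,W}$ satisfies
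\[
\ip{\nabla L_\sigma(w)}{s}\le\ip{\nabla L_\sigma(w)}{w^\circ}+\eps/4 .
\]

Replace $w$ by $(1-\alpha)w+\alpha s$, where $\alpha=\eps\sigma/(8\Omega^2)$. All iterates have norm at most $\Omega$. By smoothness and convexity, a round changes the gap $G=L_\sigma(w)-L_\sigma(w^\circ)$ to at most
\[
(1-\alpha)G+\frac{\alpha\eps}4+\frac{2\alpha^2\Omega^2}\sigma=(1-\alpha)G+\frac{\alpha\eps}2 .
\]
Initially $G\le W\sqrt p$. After $H=\lceil\alpha^{-1}\log(4W\sqrt p/\eps)\rceil$ rounds, $G\le3\eps/4$. Passing from $\ell_\sigma$ back to $\ell$ costs at most $2\sigma=\eps/4$.

There are $pH=(KpW/\eps)^{O(1)}$ calls, and we give each one failure probability $\delta/(pH)$. The query locations of a call do not depend on the tensor being queried, so the whole design can be drawn in advance. Each coordinate of the output is a linear combination of at most $H$ real or imaginary parts of tensor trains of polynomial size.
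\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rep}]
Apply Lemma~\ref{lem:rep} with $\nu=\eps^2/12$, so that $\sqrt{3\nu}=\eps/2$. Then apply Theorem~\ref{thm:main} to $\hat\phi$ on independent data, with rank $Kp$, $W=2$ and accuracy $\eps/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:completion}]
Take $p=W=1$ and $\phi\equiv1$, and let $y$ be the response to a query. Use the Huber loss, equal to $(z-y)^2/4$ if $|z-y|\le2$ and to $|z-y|-1$ otherwise. It satisfies Assumption~\ref{ass:loss}. Writing $\bar z$ for $z$ clipped to $[-1,1]$, we have
\[
(\bar z-y)^2\le4\ell(z,y)\le(z-y)^2 .
\]
For any $g$ of CP rank at most $K$, the multiple of $g$ closest to $f$ has norm at most $1$, and so lies in $\gG_K$. Apply Theorem~\ref{thm:main} with accuracy $\eps/4$ and clip the output. The claim follows because, for every real tensor $h$, the quantity $\E(h(t)-y)^2-\|h-f\|^2$ has the same value.
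\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $e(t)\in\mathbb F_2^{dM}$ be the concatenation of the indicator vectors of $t_1,\dots,t_M$. Draw $s\in\mathbb F_2^{dM}$ uniformly, and give domain $t$ the deterministic label $y_t=(-1)^{s\cdot e(t)}$. This tensor has rank one and norm one.

Let $V$ be the span of the vectors $e(t)$ of the chosen domains. Given the learner's randomness and observations, $y_t$ is a uniform sign whenever $e(t)\notin V$. The expected loss on such a domain is at least $1$.

Suppose that more than half of all domains had $e(t)\in V$. Then, for each $m$, some line in direction $m$ would contain at least $\lfloor d/2\rfloor+1$ of them. The differences of their vectors span a subspace of $V$ of dimension at least $\lfloor d/2\rfloor$, supported on the $m$th block of coordinates. This would give $\dim V\ge M\lfloor d/2\rfloor$, a contradiction. So the expected risk is at least $1/2$ on average over $s$, and hence for some $s$.
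\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lpn}]
Given samples $(t_i,y_i)\in\{0,1\}^M\times\{\pm1\}$, present each $t_i$ as a source domain all of whose examples have label $y_i$. Polynomially many uniform points are distinct with probability $1-o(1)$.

Suppose that the labels are a noisy parity. Up to total variation distance $o(1)$, the input then comes from an instance in which each of the $2^M$ domains has a fixed label, obtained by flipping the parity independently with probability $1/10$. With probability $1-o(1)$, the parity has risk at most $0.21$ on this instance. The learner then reaches risk at most $0.31$ with probability at least $0.9$. In that case the sign of its output predicts the label of a fresh sample with probability at least $0.69-o(1)$.

For random labels this probability is $1/2$. Testing on held-out samples distinguishes the two cases.
\end{proof}

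\end{document}
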